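# A ONE-STAGE PROOF OF THE SUPERLINEAR CONVERGENCE OF A VARIABLE METRIC METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ritter's product version of the Broyden-Fletcher-Goldfarb-Shanno (BFGS) method is considered, with optimal step sizes, for a uniformly convex function whose Hessian matrix is bounded and satisfies a Lipschitz condition at the minimizer. It is shown that the Byrd-Nocedal potential plus a suitable multiple of the objective function is nonincreasing from the first iteration on. This one inequality yields global convergence, superlinear convergence, convergence of the step sizes to one, and boundedness of the matrices and their inverses. No preliminary proof of convergence or of a linear rate is needed.

AMS Classification: 90C30, 90C53

Key Words: Unconstrained minimization, BFGS method, Lyapunov function, superlinear convergence.

## 1. Introduction.

Ritter [9] studied a form of the BFGS method in which the approximate inverse Hessian matrix is stored as a product $H=CC'$, as in Brodlie, Gourlay and Greenstadt [2]. He assumed optimal step sizes and a uniformly convex function with bounded, Lipschitz continuous Hessian matrix. His main result [9, Theorem 3] is that the points converge superlinearly and the step sizes tend to one. Superlinear convergence of the points also follows from earlier work of Powell [8] and Dixon [5].

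The simplest previous proof known to us is that of Byrd and Nocedal [3]; see also [7, Section 6.4]. It uses the potential $\operatorname{tr}(H^{-1})+\log\det H$ twice. The first use shows that a fixed fraction of the search directions are good, which gives a linear rate and hence summability of the distances to the minimizer. The second use turns this summability into superlinear convergence. The quantitative analyses of Jin, Jiang and Mokhtari [6] and Rodomanov [10] also establish a linear rate first.

This paper removes the first of these stages. We keep the potential and show that any increase in it is at most a constant times the decrease of the objective function in the same step. All convergence theorems of [9] then follow from the monotonicity of one sequence. The proof is self-contained, and the theorems are numbered as in [9].

## 2. Assumptions and notation.

Let $F$ be a twice continuously differentiable function on $E^n$ with Hessian matrix $G(x)$. We write $g_j=\nabla F(x_j)$, denote transposition by a prime, and use the Euclidean norm and the induced matrix norm. Suppose that, for some $0<\mu\le\eta$,

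$$(2.1)\qquad \mu\|v\|^2\le v'G(x)v\le\eta\|v\|^2\quad\text{for all }x,v\in E^n.$$

Then $F$ has a unique minimizer $z$. Suppose also that, for some $L$,

$$(2.2)\qquad \|G(x)-G(z)\|\le L\|x-z\|\quad\text{for all }x\in E^n.$$

These are the assumptions of [9], except that the Lipschitz condition is imposed there on all pairs of points.

The mean of $G$ over any segment is a symmetric matrix with eigenvalues in $[\mu,\eta]$. Since $\nabla F(x)$ is such a mean applied to $x-z$,

$$(2.3)\qquad \mu\|x-z\|\le\|\nabla F(x)\|\le\eta\|x-z\|.$$

## 3. The Algorithm.

Choose any $x_0\ne z$ and any nonsingular $(n\times n)$-matrix $C_0$. Cycle $j$ has three steps.

**Step 1: The direction.** With $H_j=C_jC_j'$, put

$$s_j=H_jg_j,\qquad \gamma_j=s_j'g_j.$$

**Step 2: The step size.** Let $\sigma_j$ minimize $F(x_j-\sigma s_j)$ over $\sigma\ge0$, and put $x_{j+1}=x_j-\sigma_js_j$. Stop if $g_{j+1}=0$.

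**Step 3: The update.** Put

$$w_j=(\sqrt{\sigma_j}-1)g_j+g_{j+1},\qquad C_{j+1}=\Big(I+\frac{s_jw_j'}{\gamma_j}\Big)C_j.$$

**Remark:** If $C_j$ is nonsingular and $g_j\neq0$, then $\gamma_j=\|C_j'g_j\|^2>0$. Hence $\sigma_j>0$ and $s_j'g_{j+1}=0$. The number $\delta_j=s_j'g_{j+1}$ in Step 3 of [9] therefore vanishes, and our Step 3 is Ritter's update in matrix notation.

Define

$$y_j=g_j-g_{j+1},\qquad A_j=\int_0^1G(x_j-t\sigma_js_j)\,dt.$$

Then

$$(3.1)\qquad y_j=\sigma_jA_js_j,\qquad \gamma_j=s_j'y_j=\sigma_j\,s_j'A_js_j.$$

The first theorem identifies the algorithm with the BFGS method and supplies the classical formulae for the determinant and the inverse.

**Theorem 1.** *Every $C_j$ generated by the algorithm is nonsingular. With $P_j=I-s_jy_j'/\gamma_j$, the matrices $H_j$ obey the BFGS recursion*

$$(3.2)\qquad H_{j+1}=P_jH_jP_j'+\frac{\sigma_js_js_j'}{\gamma_j},$$

*and*

$$(3.3)\qquad \det H_{j+1}=\sigma_j\det H_j,\qquad H_{j+1}^{-1}=H_j^{-1}-\frac{g_jg_j'}{\gamma_j}+\frac{y_jy_j'}{\sigma_j\gamma_j}.$$

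**Proof:** Assume that $C_j$ is nonsingular and omit the index $j$. Let $M=I+sw'/\gamma$, so that $H_{j+1}=MHM'$. Since $w=\sqrt\sigma\,g-y$, we have $M=P+\sqrt\sigma\,sg'/\gamma$. Now $PHg=Ps=0$ and $g'Hg=\gamma$ give (3.2).

From $w's=(\sqrt\sigma-1)\gamma$ we obtain

$$\det M=\sqrt\sigma,\qquad M^{-1}=I-\frac{sv'}{\gamma},\quad\text{where } v=\frac{w}{\sqrt\sigma}=g-\frac{y}{\sqrt\sigma}.$$

Thus $C_{j+1}$ is nonsingular and the determinant formula holds. Finally, $H^{-1}s=g$ gives

$$H_{j+1}^{-1}=H^{-1}+\frac{vv'-gv'-vg'}{\gamma}=H^{-1}-\frac{gg'}{\gamma}+\frac{(g-v)(g-v)'}{\gamma}.\qquad\square$$

## 4. Convergence.

The algorithm can stop only at $z$. As in [9], we suppose from now on that it does not stop.

We may also suppose that

$$G(z)=I.$$

Indeed, let $R=G(z)^{1/2}$ and apply the algorithm to $F(R^{-1}x)$, starting from $Rx_0$ and $RC_0$. By induction, $x_j,s_j,C_j$ are multiplied on the left by $R$, the vectors $g_j,w_j$ are multiplied by $R^{-1}$, and $\gamma_j,\sigma_j$ are unchanged. The new function satisfies (2.1) and (2.2) with other constants, and its Hessian matrix at the minimizer is $I$. The conclusions of Theorems 2, 3 and 4 are unaffected by this change of variables.

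The potential of Byrd and Nocedal is

$$(4.1)\qquad \varphi_j=\operatorname{tr}(H_j^{-1})+\log\det H_j=\sum_{i=1}^n\Big(\frac1{\lambda_{ij}}+\log\lambda_{ij}\Big),$$

where the $\lambda_{ij}$ are the eigenvalues of $H_j$. Each summand is at least $1$, because $\log t\le t-1$ for $t>0$. Put

$$a_j=\frac{\|g_j\|^2}{\gamma_j},\qquad b_j=\frac{\|s_j\|^2}{\gamma_j},$$

$$(4.2)\qquad \tau_j=a_j-1+\log b_j=(a_j-1-\log a_j)+\log(a_jb_j).$$

Both terms on the right of (4.2) are nonnegative, the second by the Cauchy-Schwarz inequality. The number $\tau_j$ measures the discrepancy between $s_j$ and $g_j$, and our aim is to show that it tends to zero. Lemma 1 estimates the changes of $\varphi_j$ and of $F$ in one cycle. Lemma 2 combines the two estimates.

**Lemma 1.** *Let $\kappa=\max\{\eta^2/\mu,\;4L^2/\mu^3\}$. For all $j$,*

$$(4.3)\qquad \varphi_{j+1}-\varphi_j\le-\tau_j+\kappa\min\{1,\|g_j\|^2\},$$

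$$(4.4)\qquad \|g_j\|^2\le2\eta\,e^{\tau_j}\big(F(x_j)-F(x_{j+1})\big).$$

**Proof:** We again omit the index $j$. Using (3.3), then $\log\sigma\le\sigma b-1-\log b$, and then (3.1), we find

$$\begin{aligned}
\varphi_{j+1}-\varphi_j&=\frac{\|y\|^2}{\sigma\gamma}-a+\log\sigma
\;\le\;-\tau+\Big(\frac{\|y\|^2}{\sigma\gamma}-2+\sigma b\Big)\\
&=-\tau+\frac{\|y-\sigma s\|^2}{\sigma\gamma}
\;=\;-\tau+\frac{\|(A-I)s\|^2}{s'As}
\;\le\;-\tau+\frac{\|A-I\|^2}{\mu}.
\end{aligned}$$

The eigenvalues of $A$ and of $I=G(z)$ lie in $[\mu,\eta]$, so $\|A-I\|\le\eta$. Moreover, (3.1) gives $\mu\sigma\|s\|^2\le\gamma\le\|s\|\,\|g\|$. Together with (2.2) and (2.3), this yields

$$(4.5)\qquad \|A_j-I\|\le L\big(\|x_j-z\|+\sigma_j\|s_j\|\big)\le\frac{2L}{\mu}\|g_j\|.$$

These two bounds on $\|A-I\|$ prove (4.3).

By Taylor's theorem and the optimality of the step size,

$$F(x_j)-F(x_{j+1})\ge\max_{t\ge0}\Big(t\gamma-\frac{\eta}{2}t^2\|s\|^2\Big)=\frac{\gamma^2}{2\eta\|s\|^2}=\frac{\|g\|^2}{2\eta\,ab}.$$

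Since $ab\le e^{\tau}$ by (4.2), this proves (4.4). $\square$

**Lemma 2.** *Let $K=2\eta\kappa e^{2\kappa}$ and $V_j=\varphi_j+K\big(F(x_j)-F(z)\big)$. For all $j$,*

$$(4.6)\qquad V_{j+1}\le V_j-\tfrac12\tau_j.$$

**Proof:** If $\tau_j\ge2\kappa$, the last term of (4.3) is at most $\kappa\le\frac12\tau_j$. If $\tau_j<2\kappa$, it is at most $\kappa\|g_j\|^2\le K\big(F(x_j)-F(x_{j+1})\big)$, by (4.4). Both bounds are nonnegative, so in either case

$$\varphi_{j+1}-\varphi_j\le-\tfrac12\tau_j+K\big(F(x_j)-F(x_{j+1})\big).\qquad\square$$

**Remark:** The ingredients of Lemma 1 are known. The recursion for $\varphi_j$ is from [3], and (4.4) is the usual descent estimate, used in this way in the proof of [10, Theorem 4.9]. That the error term is quadratic in the relative secant error appears in [9, Lemma 3] for Ritter's trace potential, and in the proof of [1, Theorem 3.2] for the present one. Ritter also separates the indices according to the size of a quantity like $\tau_j$. He does so after proving convergence, and then sums the errors over runs of consecutive indices. The contribution here is Lemma 2, which to our knowledge is new. It accounts for each error within the cycle in which it occurs, however far $x_j$ is from $z$.

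**Theorem 2.** *Under (2.1) and (2.2), an infinite sequence generated by the algorithm satisfies $g_j\to0$ and $x_j\to z$.*

**Proof:** Since $V_j\ge n$, summing (4.6) gives $\sum_j\tau_j\le2(V_0-n)$. In particular,

$$(4.7)\qquad \tau_j\to0.$$

The sequence $F(x_j)$ decreases and is bounded below, so its differences tend to zero. Hence $g_j\to0$ by (4.4), and $x_j\to z$ by (2.3). $\square$

## 5. Superlinear convergence.

The main theorem follows from the same limit (4.7), with no further use of the potential. The last step is the familiar argument of Dennis and Moré [4], which we write out.

**Theorem 3.** *Assume (2.1) and (2.2). For any $x_0$ and any nonsingular $C_0$, either the algorithm reaches $z$ in finitely many cycles or, as $j\to\infty$,*

$$\text{i)}\ \ \sigma_j\to1,\qquad\quad \text{ii)}\ \ \frac{\|g_{j+1}\|}{\|g_j\|}\to0,\qquad\quad \text{iii)}\ \ \frac{\|x_{j+1}-z\|}{\|x_j-z\|}\to0.$$

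**Proof:** By (4.7), both nonnegative terms in (4.2) tend to zero. The function $t-1-\log t$ vanishes at $1$ and is strictly monotone on each side of $1$. Hence $a_j\to1$, and then $b_j\to1$. Consequently

$$(5.1)\qquad \frac{\|s_j-g_j\|^2}{\|g_j\|^2}=\frac{a_j+b_j-2}{a_j}\to0.$$

By (4.5) and Theorem 2, $A_j\to I$. Thus (3.1) gives

$$\sigma_j=\frac1{b_j}\cdot\frac{\|s_j\|^2}{s_j'A_js_j}\to1,$$

which is i). It also gives

$$g_{j+1}=g_j-\sigma_jA_js_j=(I-\sigma_jA_j)g_j+\sigma_jA_j(g_j-s_j).$$

By $\sigma_jA_j\to I$ and (5.1), both terms on the right are $o(\|g_j\|)$. This is ii), and iii) follows from ii) and (2.3). $\square$

The remaining result of [9] is also contained in (4.6).

**Theorem 4.** *Under (2.1) and (2.2), the matrices generated by the algorithm satisfy*

$$\sup_j\|H_j\|<\infty,\qquad \sup_j\|H_j^{-1}\|<\infty.$$

**Proof:** By (4.1) and (4.6), every eigenvalue $\lambda$ of every $H_j$ satisfies

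$$\frac1\lambda+\log\lambda\le\varphi_j\le V_j\le V_0.$$

The left side tends to infinity both as $\lambda\to0$ and as $\lambda\to\infty$. All these eigenvalues therefore lie in one compact subinterval of $(0,\infty)$. $\square$
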